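# IMITATING THOMPSON SAMPLING VIA LINEAR ENSEMBLE++: THE TIGHT ENSEMBLE SIZE FOR ADAPTIVE ACTION SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ensemble++ replaces the posterior draw of Thompson sampling by a random linear combination of $M$ incrementally trained heads. In $d$-dimensional linear bandits with horizon $T$, about $d\log T$ heads are known to give comparable regret. We determine how many heads give the same *action probabilities*. Suppose that perturbations are uniform on the sphere, $d\ge2$, $T\ge d^2$, and each round offers at most $K\ge4$ actions, which the environment may choose after seeing the ensemble. For small $\varepsilon$, the ensemble size needed to keep the expected worst-round total variation distance below $\varepsilon$ is
$$\Theta\big(\varepsilon^{-2}\,d\log T\cdot\min\{\log^2K,\ d\}\big).$$
The Gaussian index attains this size, and no index distribution without an atom at zero improves on it. Selecting a single head requires $\Omega(K)$ heads. The upper bound follows from a sharp comparison inequality for the maximizer of a Gaussian vector. The lower bound steers a constant fraction of the ensemble's spectrum away from the posterior. We also prove a multiplicative comparison. It implies that, for a fixed finite action set with standard Gaussian prior and noise, uninflated Ensemble++ with $\tilde O(d/\varepsilon^2)$ heads satisfies the information-theoretic Bayesian regret bound of Thompson sampling, up to a factor $e^{2\varepsilon}$ and an additive constant.

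## 1 INTRODUCTION

Thompson sampling (TS) plays each action with the posterior probability that it is optimal. Ensemble methods try to reproduce this behavior with a few incrementally updated models. Ordinary *ensemble sampling* selects one model per round (Lu & Van Roy, 2017). *Ensemble++* combines the models with random weights (Li et al., 2025). Its analysis shows that $M\simeq d\log T$ heads track the posterior covariance within a constant factor. After the sampling variance is inflated, this yields the usual frequentist regret bounds.

This leaves open how well Ensemble++ approximates TS as a policy.

- **Generic conversion is expensive.** A relative covariance error $\delta$ can move a $d$-dimensional Gaussian by order $\delta\sqrt d$ in total variation. Controlling actions this way takes about $d^2\log T$ heads.
- **Existing action-level guarantees are linear in the number of actions.** The analysis of ensemble sampling by Qin et al. (2022) has this dependence, and it needs $\tilde O(KT)$ models to recover the Bayesian regret bound of TS.

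**The contributions of this paper are:**

1. **A sharp Gaussian comparison.** Changing a covariance by a factor $e^{\pm\delta}$ changes the law of the best of $K$ actions by at most $\delta\log K$ in total variation, in any dimension.
2. **The tight ensemble size.** Under the assumptions in the abstract, the worst-case distance to TS has order $\min\{1,\ \min(\log K,\sqrt d)\sqrt{d\log T/M}\}$. Redesigning the index distribution cannot improve this rate.
3. **Bayesian regret without inflation.** With polylogarithmically more heads, every non-negligible action probability is correct up to a factor $e^{\pm\varepsilon}$. In the Gaussian model with a fixed finite action set, $\tilde O(d)$ heads then give Bayesian regret $O(\sqrt{dT\log K})$.

**Organization of the Paper** Section 2 fixes the setting. Section 3 relates covariance error to action error. Section 4 constructs the hard environment, and Section 5 states the main theorems. Appendix A discusses related work. Appendices B–E contain the proofs.

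## 2 BACKGROUND

Throughout, $c,C,C_0$ are positive absolute constants, and $c,C$ may change between occurrences. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_*$ is the nuclear norm. We assume $d,T\ge2$ and $K\ge4$, and write
$$\kappa=\min\{\log K,\sqrt d\}>1 .$$

**Linear Bandits** In round $t\le T$, the environment offers a compact subset $\mathcal A_t$ of the unit ball of $\mathbb R^d$ with at most $K$ elements. We allow $K=\infty$. The agent selects $x_t\in\mathcal A_t$ and observes $Y_t=\langle x_t,\theta^*\rangle+\epsilon_t$. An *adaptive environment* may use everything generated before round $t$, including the ensemble. The covariance analysis of Li et al. (2025) permits this dependence.

**Linear Ensemble++** Let the rows of $Z_0\in\mathbb R^{d\times M}$ and the perturbations $z_1,z_2,\dots$ be independent and uniform on the unit sphere of $\mathbb R^M$. Each $z_t$ is drawn after $x_t$. Define
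$$V_t=I+\sum_{s\le t}x_sx_s^\top,\quad \mu_t=V_t^{-1}\sum_{s\le t}x_sY_s,\quad S_t=Z_0+\sum_{s\le t}x_sz_s^\top,\quad A_t=V_t^{-1}S_t .$$
Ensemble++ draws a fresh *index* $\zeta_t\in\mathbb R^M$ from a fixed distribution and maximizes $\langle a,\mu_{t-1}+\beta A_{t-1}\zeta_t\rangle$ over $a\in\mathcal A_t$. Here $\beta>0$ is the inflation factor. The *Gaussian index* is $\mathcal N(0,I_M)$. TS instead draws its parameter from $\mathcal N(\mu_{t-1},\beta^2V_{t-1}^{-1})$. Both use one measurable tie-breaking rule, which on finite sets selects the first listed maximizer.

**The Imitation Gap** Let $\hat\pi_t$ be the law of the Ensemble++ action given the past and $\mathcal A_t$. Let $\pi_t$ be the law of the TS action given the same data. We study
$$\mathrm{Gap}=\max_{t\le T}\mathrm{TV}(\hat\pi_t,\pi_t).$$
The whitened ensemble covariance and its largest error are
$$W_t=V_t^{-1/2}S_tS_t^\top V_t^{-1/2},\qquad \mathcal E=\max_{0\le t\le T}\|W_t-I\| .$$

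## 3 COVARIANCE ERROR AND ACTION ERROR

**Why Selecting One Head Fails** Offer $K$ equally spaced points on a circle centered at the origin in round 1. TS is uniform on them. An agent that selects one signed head can reach at most $2M$ of them, so $\mathrm{Gap}\ge1-2M/K$.

**Why Linear Combinations Succeed** The parameters for which a given action wins form a convex set. This limits the effect of a covariance error.

**Lemma 1** (Gaussian Maximizer Comparison). *Let $\Sigma\succ0$ and $e^{-\delta}\Sigma\preceq\Sigma'\preceq e^{\delta}\Sigma$. Fix a compact set of at most $K$ actions. Let $\pi$ and $\pi'$ be the laws of the action maximizing $\langle a,\theta\rangle$ under $\theta\sim\mathcal N(\mu,\Sigma)$ and $\theta\sim\mathcal N(\mu,\Sigma')$.*

*(a) $\mathrm{TV}(\pi,\pi')\le\delta\kappa$.*

*(b) If $K<\infty$, then for every action $a$ and every $p_0\in(0,1)$,*
$$\left|\log\frac{\max\{\pi'(a),p_0\}}{\max\{\pi(a),p_0\}}\right|\le C\delta\log^3(8K/p_0).$$

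**Significance** The lemma needs no separation between actions and no bound on the condition number of $\Sigma$. The next lemma shows that part (a) is sharp up to a constant whenever $\delta\kappa\le1$.

**Lemma 2** (A Two-Group Test). *Let $W\succeq0$ have eigenvalues $w_1\ge\dots\ge w_d$, and let $1\le n\le d/2$. From the eigenvectors of $W$ one can construct a list of at most $K$ vectors, split into two groups, with these properties:*

- *Under $\mathcal N(0,I)$, the maximizer is in the first group with probability $1/2$.*
- *Under $\mathcal N(0,W)$, this probability is at least $\frac12+c\min\{1,\ \delta\min(\log K,\sqrt n)\}$, for every $\delta\ge0$ with $w_n\ge e^{2\delta}w_{d+1-n}$.*

## 4 METHODS

To use Lemma 2 at full strength, an environment must distort many eigenvalues at once.

**Key Design Principles** Let $k=\lfloor d/2\rfloor$. The environment maintains $P,Q\in\mathbb R^{d\times k}$ with
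$$[P,Q]^\top V[P,Q]=I_{2k}.\tag{1}$$
The directions in $P$ store accumulated error. Collecting data in the directions $VQ$ leaves that error intact and creates fresh correlations between the two blocks. A rotation turns these correlations into additional error in $P$.

---
**Algorithm 1** Steering Environment (all rewards are zero)

---
1. Initialize $[P,Q]$ with the first $2k$ coordinate vectors.
2. **For** epochs $j=1,\dots,J$:
   - Let $V$ be the design matrix at the start of the epoch. For each column $q$ of $Q$, offer only the action $2^{-(j-1)/2}Vq$ for $2^{j-1}$ rounds.
   - With the updated $S$, let $R=P^\top SS^\top Q/\sqrt2$. Choose an orthogonal matrix $O$ with $\operatorname{tr}(RO)=\|R\|_*$, and put $\tilde Q=QO/\sqrt2$.
   - Set $(P,Q)\leftarrow(P\cos\phi_j+\tilde Q\sin\phi_j,\ -P\sin\phi_j+\tilde Q\cos\phi_j)$.
3. Apply Lemma 2 to the current $W$. Offer the resulting vectors $u$ as actions $\rho V^{1/2}u$, using the current $V$ and a scale $\rho>0$ that keeps them in the unit ball. Afterwards offer $\{0\}$.

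---

The deterministic angles $\phi_j$ and the integers $J$ and $n$ are specified in Appendix D.

## 5 THEORETICAL ANALYSIS

### 5.1 Key Lemmas: Covariance Tracking and Its Limit

The following is a quantitative form of the covariance lemma of Li et al. (2025). We include a short proof.

**Lemma 3** (Tracking). *If $V_T\preceq\nu I$ always holds for a constant $\nu\ge2$, then for $0<\delta\le1$,*
$$\mathbb P(\mathcal E>\delta)\le2\nu^{5d}e^{-\delta^2M/192}.$$

**Lemma 4** (Bulk Distortion). *Let $J\ge1$ and $M\ge C_0dJ$. There are angles $\phi_j$ and an integer $n\in[cd,d/2]$ such that, with probability at least $c$, the eigenvalues of $W$ after epoch $J$ satisfy*
$$w_n\ge e^{c\sqrt{dJ/M}}\,w_{d+1-n}.$$

**Technical Innovation** Lemma 3 bounds the error in the worst direction. Lemma 4 attains the same order on a constant fraction of the spectrum. Its proof reduces the matrix process to a recursion for a deterministic $2\times2$ matrix.

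### 5.2 The Tight Ensemble Size

**Theorem 1** (Upper Bound). *Use the Gaussian index in any adaptive environment, and let $\varepsilon\in(0,1]$.*

*(a) We have $\mathbb P(\mathrm{Gap}>\varepsilon)\le2(T+1)^{5d}e^{-\varepsilon^2M/(768\kappa^2)}$. Consequently,*
$$\mathbb E\,\mathrm{Gap}\le C\kappa\sqrt{d\log T/M}.$$

*(b) Let $K<\infty$ and $p_0,\alpha\in(0,1)$, and suppose $M\ge C\varepsilon^{-2}\big(d\log T+\log\frac1\alpha\big)\log^6(8K/p_0)$. With probability at least $1-\alpha$, for all $t\le T$ and $a\in\mathcal A_t$,*
$$e^{-\varepsilon}\le\frac{\max\{\hat\pi_t(a),p_0\}}{\max\{\pi_t(a),p_0\}}\le e^{\varepsilon}.\tag{2}$$

**Theorem 2** (Lower Bound). *Let $T\ge d^2$.*

*(a) For every $M\ge1$ there is an adaptive environment such that, for every $\beta>0$ and every index distribution with $\mathbb P(\zeta=0)=0$,*
$$\mathbb E\,\mathrm{Gap}\ge c\min\Big\{1,\ \kappa\sqrt{d\log T/M}\Big\}.$$

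*(b) If the index is Gaussian and $C_0d\le M\le T^{1/8}$, the same bound holds for an environment that observes only the chosen actions.*

**Implications.** Let $T\ge d^2$ and let $\varepsilon$ be below an absolute constant. The smallest ensemble with $\mathbb E\,\mathrm{Gap}\le\varepsilon$ in every adaptive environment has size
$$\Theta\big(\varepsilon^{-2}d\log T\cdot\min\{\log^2K,d\}\big).$$
At fixed accuracy, $O(d\log T)$ heads suffice exactly when $\kappa$ stays bounded. General compact action sets need $\Theta(d^2\log T)$ heads.

The factor $\log^2K$ appears even without an adversary.

**Proposition 1** (A Fixed Action Set). *Let $2\le n\le d$ and $M\ge100n^2$, and use the Gaussian index. On the $2^n$ actions $n^{-1/2}\{\pm1\}^n\times\{0\}^{d-n}$, we have $\mathbb E\,\mathrm{TV}(\hat\pi_1,\pi_1)\ge cn/\sqrt M$.*

### 5.3 Bayesian Regret Without Inflation

**Theorem 3** (Regret Transfer). *Let $\theta^*\sim\mathcal N(0,I)$, let the noise be independent $\mathcal N(0,1)$, and fix a set of at most $K<\infty$ actions. Let $H\le\log K$ be the entropy of the optimal action $a^*$. Use the Gaussian index, $\beta=1$, and $M\ge C\varepsilon^{-2}d\log^7(dKT)$ with $\varepsilon\in(0,1]$. Then*
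$$\mathbb E\sum_{t\le T}\langle a^*-x_t,\theta^*\rangle\le e^{2\varepsilon}\cdot2\sqrt{dTH}+1 .$$

**Remark 1** (Comparison). The quantity $2\sqrt{dTH}$ is the bound that Russo & Van Roy (2016) give for exact TS in this model. Table 1 summarizes the related guarantees. Theorem 3 is Bayesian, so it does not imply the frequentist bounds listed there.

| Analysis | Ensemble size | Guarantee |
|---|---|---|
| Qin et al. (2022) | $\tilde O(KT)$ | Bayesian regret of TS order, fixed actions |
| Li et al. (2025); Janz et al. (2026) | $O(d\log T)$ | Frequentist regret, with inflation |
| Hwang & Oh (2026) | $O(d\log d+d\log\log T)$ | Frequentist regret, with inflation and refreshes |
| **Theorems 1 and 2** | $\Theta(\varepsilon^{-2}\kappa^2d\log T)$ | Action law within $\varepsilon$ of TS, adaptive actions |
| **Theorem 3** | $\tilde O(d)$ | Bayesian regret of TS order, fixed actions |

Table 1: Guarantees for ensembles in linear bandits.

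## 6 CONCLUSION AND FUTURE WORK

Random linear combinations reduce the cost of imitating TS from at least linear in $K$ to $\log^2K$. Against adaptive action sets, the Gaussian index is optimal up to constants.

**Future Directions** For action sets fixed in advance, a gap remains between Proposition 1 and Theorem 1. Our lower bounds use spherical perturbations, and we have not optimized the logarithmic powers in Theorems 1(b) and 3. Our comparisons hold round by round on common data. The distance between the laws of entire trajectories is a separate question.

# APPENDIX

## A ADDITIONAL RELATED WORK

Janz et al. (2026) obtain regret $\tilde O(d^{3/2}\sqrt T)$ for ensemble sampling and show that $M\le d/2$ can cause linear regret. Hwang & Oh (2026) reduce the ensemble size by occasionally redrawing the ensemble. These results concern regret rather than action probabilities. Phan et al. (2019) show that a small constant inference error can cause linear regret, which motivates the multiplicative guarantee (2). Transferring an information-ratio bound to an ensemble follows the approach of Qin et al. (2022).

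Chernozhukov et al. (2015) compare the maximum *values* of Gaussian vectors. The $\sqrt d$ branch of Lemma 1(a) is standard (Devroye et al., 2018). The closest result to its $\log K$ branch that we know is the $O(\log K)$ bound on the dilation sensitivity of a single polytope, due to De et al. (2024) and building on Nazarov (2003). Lemma 1(a) treats arbitrary covariance changes and sums over all $K$ cells at no further cost. Its entropy step is familiar from Russo & Zou (2016).

The random polytope in Lemma 2 is in the spirit of Nazarov's construction. Inequality (4) below resembles the Steiner formulas of McCoy & Tropp (2014). The martingale in Lemma 3 is that of Li (2024). Choosing covariates that preserve accumulated self-normalized error is an idea from lower bounds for adaptive regression (Lattimore, 2023; see also Chen et al., 2026). Algorithm 1 applies it to an entire block of the ensemble covariance.

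## B TECHNICAL DETAILS FOR THE GAUSSIAN COMPARISON

Let $g$ be standard Gaussian, with law $\gamma$. For a convex set $\mathcal C$ with $p=\gamma(\mathcal C)>0$, put
$$m=\mathbb E[g\mid g\in\mathcal C],\qquad \Gamma=\operatorname{Cov}(g\mid g\in\mathcal C),\qquad D=\operatorname{tr}(I-\Gamma).$$
We use the following classical facts.

- **Brascamp & Lieb (1976).** $\Gamma\preceq I$.
- **Prékopa (1973).** Marginals of log-concave functions are log-concave.
- **Grünbaum's inequality** (see Lovász & Vempala, 2007). A real log-concave random variable is at least its mean with probability at least $1/e$.
- **Anderson (1955).** Increasing the covariance of a centered Gaussian in the semidefinite order cannot increase the probability of a symmetric convex set.

Jensen's inequality gives $e^{\|m\|^2}\le\mathbb E[e^{\langle m,g\rangle}\mid g\in\mathcal C]\le e^{\|m\|^2/2}/p$. Hence $\|m\|^2\le2\log(1/p)$.

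### B.1 Proof of Lemma 1(a)

After an affine change of variables, the two Gaussians are $\mathcal N(0,I)$ and $\mathcal N(0,e^B)$, with $B$ symmetric and $\|B\|\le\delta$. Interpolate through $\mathcal N(0,e^{sB})$ for $s\in[0,1]$. The $s$-derivative of the log density, evaluated at the point $e^{sB/2}g$, is $\frac12(g^\top Bg-\operatorname{tr}B)$. The distance between the Gaussians is therefore at most
$$\tfrac14\mathbb E|g^\top Bg-\operatorname{tr}B|\le\tfrac{\sqrt2}4\|B\|_F\le\delta\sqrt d .$$
The same bound holds for the actions by data processing.

For finite $K$, the winning regions partition $\mathbb R^d$ into convex sets. Discard those of measure zero. Let $p_i(s)$ be the probability of region $i$, and let $m_i,\Gamma_i,D_i$ refer to its image under $e^{-sB/2}$. Then
$$p_i'=\tfrac12p_i\operatorname{tr}\big[B\big(m_im_i^\top-(I-\Gamma_i)\big)\big].$$
Both $m_im_i^\top$ and $I-\Gamma_i$ are positive semidefinite, so
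$$|p_i'|\le\tfrac\delta2\,p_i\big(\|m_i\|^2+D_i\big).\tag{3}$$
The law of total covariance gives $\sum_ip_i(\Gamma_i+m_im_i^\top)=I$. Taking traces,
$$\sum_ip_iD_i=\sum_ip_i\|m_i\|^2\le2\sum_ip_i\log(1/p_i)\le2\log K .$$
Thus $\frac12\sum_i|p_i'|\le\delta\log K$. Integrate over $s$. ∎

### B.2 A Bound for a Single Polyhedron

**Lemma 5.** *If $\mathcal C$ is an intersection of at most $K$ closed half-spaces and $\Lambda=\log(8K/p)$, then $D\le C\Lambda^3$.*

*Proof.* Put $\mathcal C_s=m+s(\mathcal C-m)$ and $\tau=1/(100\Lambda)$. By Prékopa's theorem, $\log\gamma(\mathcal C_s)$ is concave in $s>0$. Changing variables to $\mathcal C$ shows that its derivative at $s=1$ is
$$d-\mathbb E[\langle g,g-m\rangle\mid g\in\mathcal C]=D .$$
Hence $\tau D/2\le\log(1/\gamma(\mathcal C_{1-\tau/2}))$. It suffices to prove that $\gamma(\mathcal C_{1-\tau/2})\ge e^{-C\Lambda^2}$.

**Step 1: Most points need only a low-dimensional correction.** Let $\Pi$ be the Euclidean projection onto $\mathcal C_{1-\tau}$, and put $v=g-\Pi g$. Let $L(g)$ be the span of the constraint normals active at $\Pi g$, and let $N=\dim L(g)$. Then $v\in L(g)$. There are at most $K^j$ possible subspaces $L(g)$ of dimension $j$.

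Almost everywhere, the derivative of $v$ is the orthogonal projection onto $L(g)$. The Lipschitz map $g\mapsto g+v$ thus has Jacobian $2^N$. It is injective, being the gradient of a strongly convex function. Changing variables gives
$$\mathbb E\big[2^N\exp(-\langle g,v\rangle-\|v\|^2/2)\big]\le1.\tag{4}$$

Write $g_L$ for the component of $g$ in $L$. Call $g$ *typical* if $\|g_L\|^2\le9\Lambda\dim L$ for all the possible subspaces $L$. Since $\mathbb P(\chi_j^2>x)\le2^{j/2}e^{-x/4}$, atypical points have probability at most
$$\sum_{j\ge1}\big(\sqrt2Ke^{-9\Lambda/4}\big)^j\le p/4 .$$

If $g\in\mathcal C$, then $g-\tau(g-m)\in\mathcal C_{1-\tau}$. The optimality condition for $\Pi g$ gives $\|v\|^2\le\tau\langle v,g-m\rangle$. Recall that $\|m\|^2\le2\Lambda$, and that $v=0$ if $N=0$. For typical $g\in\mathcal C$ we obtain
$$\|v\|\le5\tau\sqrt{N\Lambda},\qquad \langle g,v\rangle+\|v\|^2/2\le16\tau\Lambda N=0.16N .$$
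The integrand in (4) is then at least $e^{N/2}$. Typical points of $\mathcal C$ with $N>2\Lambda$ therefore have probability at most $e^{-\Lambda}\le p/4$.

It follows that typical points of $\mathcal C$ with $N\le2\Lambda$ have probability at least $p/2$. They use at most $2K^{2\Lambda}\le e^{2\Lambda^2}$ subspaces. So there is one subspace $L$, of dimension $j\le2\Lambda$, such that
$$g-\Pi g\in L\quad\text{and}\quad\|(\Pi g)_L\|\le5\Lambda\tag{5}$$
hold with probability at least $e^{-3\Lambda^2}$.

**Step 2: Recovering volume.** Suppose a bounding hyperplane of $\mathcal C$ is at distance $h$ from $m$. By Grünbaum's inequality, the slab between this hyperplane and its parallel through $m$ has Gaussian measure at least $p/e$. Thus $h\ge\sqrt{2\pi}\,p/e\ge p/2$, and $\mathcal C$ contains the ball of radius $p/2$ about $m$.

Consequently $\mathcal C_{1-\tau/2}=\mathcal C_{1-\tau}+\frac\tau2(\mathcal C-m)$ contains the ball of radius $\tau p/4$ about each point of $\mathcal C_{1-\tau}$. Under (5), its intersection with the fiber $g+L$ contains a $j$-dimensional cube of side $\tau p/(2\sqrt j)$ centered at $\Pi g$. Within the fiber, this cube has Gaussian measure at least
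$$\Big(\frac{\tau p}{2\sqrt{2\pi j}}\Big)^je^{-(5\Lambda+1)^2/2}\ge e^{-C\Lambda^2}.$$
For $j=0$ the measure is 1. Integrating over $L^\perp$ completes the proof. ∎

**Proof of Lemma 1(b).** Up to a null set, each winning region is a polyhedron with at most $K$ constraints. By (3) and Lemma 5, $|(\log p_i)'|\le C\delta\log^3(8K/p_0)$ whenever $p_i\ge p_0$. This bounds the Lipschitz constant of $\log\max\{p_i(s),p_0\}$ on $[0,1]$. ∎

### B.3 Proof of Lemma 2

If $K=\infty$, replace it by a finite $K\ge4$ with $\log K\ge\sqrt d$. Draw $q=\lfloor K/4\rfloor$ independent standard Gaussian vectors $u_i\in\mathbb R^n$, and set $F(y)=\max_i|\langle u_i,y\rangle|$. For an independent standard Gaussian $g\in\mathbb R^n$, the variable $F(g)$ has the law of $\|g\|\max_{i\le q}|\eta_i|$, where the $\eta_i$ are independent standard normals.

With probability at least $3/4$, $\log\|g\|$ lies in a fixed interval of length $C/\sqrt n$. With probability at least $3/4$, $\log\max_i|\eta_i|$ lies in a fixed interval of length $C/\log K$. For large $q$ this follows from the Gumbel limit, in which the maximum has size $\sqrt{2\log q}$ and fluctuations of order $1/\sqrt{\log q}$. Bounded values of $q$ are absorbed in $C$.

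By averaging, we can fix nonzero $u_i$ such that $\log F(g)$ lies, with probability at least $1/2$, in an interval of length $\ell=C/\min(\log K,\sqrt n)$.

Let $Y=\log F(g')-\log F(g)$, where $g'$ is an independent copy of $g$. For $\delta>0$, divide the interval into $\lfloor\ell/\delta\rfloor+1$ equal pieces. Applying Cauchy–Schwarz to the probabilities of the pieces gives
$$\mathbb P(|Y|\le\delta)\ge\frac1{4(1+\ell/\delta)} .$$

Place the vectors $\pm u_i$ in the span of the top $n$ eigenvectors of $W$, and list them first. Place a second copy in the span of the bottom $n$ eigenvectors. Under $\mathcal N(0,I)$, the two group maxima are independent, identically distributed and atomless. Each group therefore wins with probability $1/2$.

Under $\mathcal N(0,W)$ the group maxima are still independent. By Anderson's inequality, the first stochastically dominates $\sqrt{w_n}F(g)$, and the second is dominated by $e^{-\delta}\sqrt{w_n}F(g')$. Since $Y$ is symmetric, the first group wins with probability at least
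$$\mathbb P(Y\le\delta)=\tfrac12+\tfrac12\mathbb P(|Y|\le\delta).$$
This also covers $\delta=0$. ∎

## C TECHNICAL DETAILS FOR THE UPPER BOUND

**Proof of Lemma 3.** Treat the rows of $Z_0$ as the perturbations of $d$ initial actions $e_1,\dots,e_d$. Fix $v\in\mathbb R^d$, and let $a_i=\langle v,x_i\rangle$ and $U_i=\sum_{j\le i}a_jz_j$ along the extended sequence. Because $\|z_j\|=1$,
$$\|U_i\|^2-\sum_{j\le i}a_j^2=2\sum_{j\le i}a_j\langle U_{j-1},z_j\rangle .$$
Stop this martingale just before the first $i$ with $\sum_{j\le i}a_j^2>2$ or $\|U_{i-1}\|^2>3$. Both conditions are predictable.

Spherical vectors satisfy $\mathbb Ee^{\langle y,z\rangle}\le e^{\|y\|^2/(2M)}$. The stopped martingale thus has total sub-Gaussian variance proxy at most $24/M$. By the maximal exponential inequality, it stays in $[-\delta/2,\delta/2]$ except with probability $2e^{-\delta^2M/192}$. On that event the second stopping condition is never triggered, so
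$$|v^\top(S_tS_t^\top-V_t)v|\le\delta/2\quad\text{whenever } v^\top V_tv\le2 .$$

Take a union bound over a $1/(8\sqrt\nu)$-net of the unit ball, of size at most $(1+16\sqrt\nu)^d\le\nu^{5d}$. For every $t$ and unit vector $u$, some net point $v$ satisfies $\|V_t^{1/2}v-u\|\le1/8$. Therefore $\|W_t-I\|\le\frac\delta2+\frac{17}{64}\|W_t-I\|$, which gives $\|W_t-I\|\le\delta$. ∎

**Proof of Theorem 1.** If $\mathcal E\le1/2$, then $e^{-2\mathcal E}V_t^{-1}\preceq A_tA_t^\top\preceq e^{2\mathcal E}V_t^{-1}$ for all $t$. Given the past, the Ensemble++ parameter has law $\mathcal N(\mu_{t-1},\beta^2A_{t-1}A_{t-1}^\top)$, so Lemma 1 applies in every round.

Use Lemma 3 with $\nu=T+1$. For (a), take $\delta=\varepsilon/(2\kappa)$, and integrate the tail to bound the expectation. For (b), take $\delta=c\varepsilon/\log^3(8K/p_0)$. ∎

## D TECHNICAL DETAILS FOR THE LOWER BOUNDS

### D.1 Proof of Lemma 4

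Put $\delta_*=\sqrt{dJ/M}$. The constants in this proof do not depend on $C_0$ once $C_0$ is large.

**Feasibility.** Suppose that (1) holds and $V\preceq2^{j-1}I$ at the start of epoch $j$. Then $\|Vq\|^2\le2^{j-1}$, so the offered actions lie in the unit ball. The epoch produces
$$V'=V+VQQ^\top V\preceq2V,\qquad S'=S+VQG .$$
The $k$ rows of $G$ are independent. Each is a sum of $2^{j-1}$ fresh perturbations, multiplied by $2^{-(j-1)/2}$. By (1),
$$[P,Q]^\top V'[P,Q]=\operatorname{diag}(I,2I),\qquad P^\top S'=P^\top S,\qquad Q^\top S'=Q^\top S+G.\tag{6}$$
Thus (1) holds again after the rotation. Including the test, the construction uses at most $d2^{J-1}$ rounds.

In this proof, $\mathcal E$ denotes the largest error during the $J$ epochs. Write $S=X^\top Z$ and $V=X^\top X$, where $X$ stacks the extended action sequence and $Z$ stacks its perturbations. Then $\|W\|\le\|Z\|^2\le d2^J$ always. Combining this with Lemma 3 for $\nu=2^J$ gives, for large $C_0$,
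$$\mathbb E\mathcal E^2\le C\delta_*^2,\qquad\mathbb P(\mathcal E>1/2)\le e^{-M/1000}.\tag{7}$$

**Every epoch creates correlation.** Let $r=\mathbb E\operatorname{tr}(RO)/k$. The matrix $G$ is symmetric in distribution and independent of the past. By (6) and convexity of the norm,
$$\mathbb E\|R\|_*\ge\mathbb E\|P^\top SG^\top\|_*/\sqrt2 .$$
With probability at least $1/2$, we have $W\succeq I/2$ at the start of the epoch. In that case $P^\top S=LU$, where $L\succeq I/\sqrt2$ and $U$ has orthonormal rows.

Condition on such a past and put $\Xi=\sqrt M\,UG^\top\in\mathbb R^{k\times k}$. Then $\mathbb E\|\Xi\|_F^2=k^2$. For fixed unit vectors $u,v$, the variable $u^\top\Xi v$ is 1-sub-Gaussian, so a net argument gives $\mathbb E\|\Xi\|^4\le Ck^2$. Hölder's inequality for the singular values yields
$$k^2\le(\mathbb E\|\Xi\|_*)^{2/3}(Ck^3)^{1/3}.$$
Hence $\mathbb E\|\Xi\|_*\ge ck^{3/2}$, and
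$$r\ge c\sqrt{d/M}.\tag{8}$$

**Rotations accumulate the correlation.** At the start of an epoch, define
$$a=\tfrac1k\mathbb E\|P^\top S\|_F^2-1,\qquad b=\tfrac1k\mathbb E\|Q^\top S\|_F^2-1 .$$
Initially $a=b=0$. By (6), the next values $a',b'$ are the diagonal entries of
$$\begin{pmatrix}a&r\\ r&b/2\end{pmatrix}$$
in the basis rotated by $\phi_j$. Choose $\phi_j$ so that they are its eigenvalues, with $a'\ge b'$.

The inequalities $-a\le b\le0$ are preserved, since $b'\le b/2$ and $a'+b'=a+b/2\ge0$. Replacing the entry $b/2$ by $-a$ can only decrease the largest eigenvalue. Therefore
$$a'\ge\sqrt{a^2+r^2}.$$
By (8), after $J$ epochs we have $a-b\ge c_1\delta_*$ for an absolute constant $c_1>0$.

**The distortion lies in the bulk.** The columns of $V^{1/2}[P,Q]$ are orthonormal. For $n\le k$, put $\Delta=w_n-w_{d+1-n}\in[0,2\mathcal E]$. The variational formula for sums of eigenvalues gives
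$$\|P^\top S\|_F^2-\|Q^\top S\|_F^2\le\sum_{i\le k}(w_i-w_{d+1-i})\le2(n-1)\mathcal E+k\Delta .$$
Take $n=\lceil c_2k\rceil$ with $c_2$ small. By (7), $\mathbb E\Delta\ge c_1\delta_*/2$ and $\mathbb E\Delta^2\le C\delta_*^2$. The Paley–Zygmund inequality gives $\mathbb P(\Delta\ge c_1\delta_*/4)\ge c$.

For large $C_0$, we may also require $\mathcal E\le1/2$ at a cost of at most half this probability. On the resulting event, $w_n/w_{d+1-n}\ge1+c_1\delta_*/6\ge e^{c\delta_*}$. ∎

### D.2 Proof of Theorem 2(a)

Take $\theta^*=0$ and zero noise, so that $\mu_t=0$. In the test round, the score of $\rho V^{1/2}u$ is a common positive multiple of $\langle u,V^{-1/2}S\zeta\rangle$. TS selects the first group with conditional probability $1/2$. Thus
$$\mathbb E\,\mathrm{Gap}\ge\mathbb P(\text{Ensemble++ selects the first group})-\tfrac12 .\tag{9}$$

**The index distribution does not matter.** Up to and including the test, the action sets depend on the perturbations only through their inner products. Apply one independent, uniformly random orthogonal transformation $\Omega$ to all perturbations. This preserves their joint law, leaves the action sets unchanged, and replaces $S\zeta$ by $S\Omega^\top\zeta$.

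Since $\zeta\ne0$, the direction of $\Omega^\top\zeta$ is uniform and independent of the original perturbations. The selected action depends on this vector only through its direction. We may therefore evaluate (9) with the Gaussian index, for which $V^{-1/2}S\zeta\sim\mathcal N(0,W)$.

**Case $M\ge C_0d$.** Take
$$J=\min\{\lfloor\log_2(T/d)\rfloor,\ \lfloor M/(C_0d)\rfloor\}\ge1 .$$
The construction uses at most $T/2$ rounds. Since $T\ge d^2$, we have $\delta_*\ge c\min\{1,\sqrt{d\log T/M}\}$.

By Lemma 2, the conditional advantage of the first group is always nonnegative. By Lemma 4, it is at least $c\min\{1,\kappa\delta_*\}$ with probability at least $c$. Now apply (9).

**Case $M<C_0d$.** Run the test in round 1 with $n=1$. The matrix $W_0$ has unit diagonal, so $w_d\le1$ and
$$w_1\ge\frac{\operatorname{tr}W_0^2}{\operatorname{tr}W_0}=1+\chi,\qquad \chi=\frac1d\sum_{i\ne j}(W_0)_{ij}^2 .$$
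Each off-diagonal entry has second moment $1/M$ and fourth moment at most $3/M^2$. Hence $\mathbb E\chi=(d-1)/M\ge1/(2C_0)$ and $\mathbb E\chi^2\le3(\mathbb E\chi)^2$. By Paley–Zygmund, $\chi\ge1/(4C_0)$ with probability at least $1/12$. Lemma 2 and (9) give $\mathbb E\,\mathrm{Gap}\ge c$. ∎

**Remark 2** (Nonzero Rewards). If $d$ exceeds an absolute constant, part (a) holds for any parameter and noise sequence independent of the agent's randomness. In the first case we then have $n\ge2$. Place the two groups in $(n-1)$-dimensional subspaces of their eigenspaces that are orthogonal to $V^{1/2}\mu$. The mean contributes nothing to the scores, and the proof is unchanged. In the second case $\mu_0=0$.

### D.3 Proof of Theorem 2(b)

Algorithm 1 uses the ensemble only to choose $O$ and the final eigenspaces. Both choices need $W$ only up to a positive factor. We estimate it after the forced rounds of each epoch. First suppose that the probing rounds leave the agent's state unchanged.

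**Estimation.** Let $\xi=V^{-1/2}S\zeta\sim\mathcal N(0,W)$. Offering the four actions $\rho' V^{1/2}(\pm u\pm v)$ reveals the signs of $\langle u,\xi\rangle$ and $\langle v,\xi\rangle$. If these signs differ with probability $h$, the two variables have correlation $\cos(\pi h)$.

The pairs $(e_i,e_j)$ give the correlations $r_{ij}$ of $W$. The pair $(e_1+e_i,e_1-e_i)$ has correlation
$$\frac{y}{\sqrt{1-r_{1i}^2(1-y^2)}},\qquad y=\frac{W_{11}-W_{ii}}{W_{11}+W_{ii}} .$$
When $\|W-I\|\le1/2$, we have $|y|,|r_{1i}|\le1/2$, and the derivative in $y$ is at least $3/4$. Each entry of $W/W_{11}$ is therefore a $C$-Lipschitz function of at most five measured correlations.

Use $CM^4\log M$ repetitions per pair. By Hoeffding's inequality and (7), outside an event of probability $M^{-2}$, all entries are estimated within $M^{-2}$ in every epoch. A positive multiple of each symmetric estimate is then within $1/M$ of $W$ in operator norm. The total number of probes is at most $CJd^2M^4\log M\le M^8/2\le T/2$.

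**Effect of the errors.** On the good event, computing $O$ from the estimate reduces $\operatorname{tr}(RO)/k$ by at most $2/M$. Otherwise the reduction is at most $2\|W\|$, which contributes $O(1/M)$ in expectation by Cauchy–Schwarz and (7). Thus (8) and Lemma 4 remain valid, with the angles computed for this process.

Apply Lemma 2 to the final estimate. After rescaling, its eigenvalues are within $1/M$ of those of $W$. By Lemma 1(a), replacing it by $W$ changes the winning probability by $O(\sqrt d/M)$. For large $C_0$, these errors and the failure probability consume at most half of the advantage $c\min\{1,\kappa\delta_*\}\ge c\sqrt{d/M}$.

**Real probes.** The strategy above maps finitely many strings of observed choices to action sets. Use the same map in the real process, and let $\rho'\to0$. For fixed perturbations and a fixed string, the real states converge to the idealized ones. The idealized ensemble covariances are almost surely positive definite, since $M>d$ and the rows of $Z_0$ are independent and spherical. All conditional action probabilities therefore converge. By dominated convergence, some $\rho'>0$ retains half of the lower bound. ∎

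### D.4 Proof of Proposition 1

Let $I+E$ be the leading $n\times n$ block of $W_0$, and put $v=\sum_{i<j}E_{ij}^2$. Then $\mathbb Ev=\binom n2/M$ and $\mathbb Ev^2\le3(\mathbb Ev)^2$. By the Paley–Zygmund and Markov inequalities, $\frac12\mathbb Ev\le v\le\frac18$ with probability at least $1/24$. Condition on such a matrix.

Identify the action with its sign vector $s$. It is uniform under $\pi_1$. Let $f=\hat\pi_1/\pi_1-1$ and $F(s)=\sum_{i<j}E_{ij}s_is_j$, and take norms under $\pi_1$. Data processing for the $\chi^2$-divergence gives
$$\|f\|_2^2\le\det(I-E^2)^{-1/2}-1\le3v .$$
Bonami's inequality for polynomials of degree two gives $\|F\|_4\le3\|F\|_2=3\sqrt v$. By the Gaussian arcsine formula and Hölder's inequality,
$$\frac2\pi v\le\frac2\pi\sum_{i<j}E_{ij}\arcsin E_{ij}=\mathbb E_{\pi_1}[fF]\le\|f\|_1^{1/2}\|f\|_2^{1/2}\|F\|_4 .$$
Hence $\mathrm{TV}(\hat\pi_1,\pi_1)=\frac12\|f\|_1\ge c\sqrt v\ge cn/\sqrt M$. ∎

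## E TECHNICAL DETAILS IN REGRET ANALYSIS

We prove Theorem 3. Given everything observed or drawn by the agent before round $t$, the posterior of $\theta^*$ is $\mathcal N(\mu_{t-1},V_{t-1}^{-1})$. Under this posterior, let $\Delta_t(a)\ge0$ be the expected regret of action $a$, and let $I_t(a)$ be the mutual information between its reward and $a^*$. Then $0\le I_t(a)\le\frac12\log2$. Also, $\bar\Delta_t=\max_a\Delta_t(a)$ satisfies $\mathbb E\bar\Delta_t^2\le4\mathbb E\|\theta^*\|^2=4d$.

Russo & Van Roy (2016) show that, in a $d$-dimensional linear bandit whose centered rewards are $\sigma$-sub-Gaussian under the posterior, the TS distribution satisfies $\langle\pi_t,\Delta_t\rangle^2\le2\sigma^2d\,\langle\pi_t,I_t\rangle$. This is a property of the posterior, whichever policy collected the data. Here $\sigma^2=2$.

Apply Theorem 1(b) with $p_0=\alpha=(10dKT)^{-4}$. In a round where (2) holds, $\hat\pi_t\le e^\varepsilon(\pi_t+p_0)$ and $\pi_t\le e^\varepsilon(\hat\pi_t+p_0)$. Therefore
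$$\langle\hat\pi_t,\Delta_t\rangle\le2e^{3\varepsilon/2}\sqrt{d\big(\langle\hat\pi_t,I_t\rangle+Kp_0\big)}+e^\varepsilon Kp_0\bar\Delta_t .$$
By Cauchy–Schwarz, rounds where (2) fails contribute at most $2T\sqrt{d\alpha}$ in expectation. The chain rule for mutual information gives $\sum_t\mathbb E\langle\hat\pi_t,I_t\rangle\le H$. Summing over $t$ and applying Cauchy–Schwarz again bounds the regret by
$$2e^{3\varepsilon/2}\sqrt{dTH}+2e^{3/2}T\sqrt{dKp_0}+2e\sqrt d\,TKp_0+2T\sqrt{d\alpha}.$$
The last three terms total less than 1. ∎
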